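# On a Dimension Threshold for Logarithmic Regret in Linear Quadratic Control: The Memoryless, Sign-Symmetric Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many unknown parameters an adaptive tracking problem without state can have before logarithmic regret becomes impossible. The $n\times m$ gain matrix is a smooth, odd, nonredundant function of $d$ parameters ranging over a spherical shell; linear models are the main example. The input penalty is positive, the reference is bounded and persistently exciting, and the noise has finite variance and Fisher information. We locate the threshold in $d$ to within $O(n)$ for all $n$ and $m$. It is $3n^2/8+O(n)$ for square plants and $n^2/2+O(\log n)$ for $m\ge 2n$, whereas counting the rank of Fisher information gives $n^2$. Below the threshold, almost every linear model has logarithmic minimax regret. Above it, every model has minimax regret of order square root. The lower bound rests on a theorem of Borsuk–Ulam type, proved by complex cobordism.**

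## I. Introduction

The regret of an adaptive linear quadratic controller typically grows like $\log T$ or like $\sqrt T$. For the memoryless system $y_t=Bu_t+w_t$ with $B\in\mathbb R^{n\times m}$, Ziemann and Sandberg [1] traced the second rate to a rank deficiency in the Fisher information of the optimal policy. They also raised the problem of describing the side information that restores the first rate. Side information usually comes as a model $B(\theta)$ with $d<nm$ parameters, and we ask how large $d$ can be.

The rank argument gives a first answer. The optimal inputs span at most $n$ directions, and each direction reveals $n$ numbers, so the information is singular once $d>n^2$. At a single plant this count cannot be improved when $m\ge n$. However, a controller has to work on the whole model. We show that the information must then degenerate somewhere at a much smaller $d$.

*a) Contribution:* Put

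$$
(\kappa,\omega)=\begin{cases}\big(nm-\lfloor m^2/4\rfloor,\ 52(n+1)\big), & m<2n,\\ \big(n^2,\ 24\log_2(n+1)\big), & m\ge 2n.\end{cases}\tag{1}
$$

Under the assumptions of Section II, Theorem 5.2 shows the following.

- If $d\le\lceil\kappa/2\rceil$, almost every linear model has minimax regret of order $\log T$.
- If $d\ge\kappa/2+\omega$, every model with $B(-\theta)=-B(\theta)$, linear or not, has minimax regret of order $\sqrt T$.

The two bounds on $d$ are asymptotically equal as $\min(n,m)\to\infty$. The regret lower bounds hold for all policies, with no unbiasedness assumption. For complex-linear models with $m$ even or $m\ge 2n$, Theorem 5.4 gives the threshold exactly. Example 5.6 shows that the sign symmetry cannot be dropped.

*b) Related Work:* Logarithmic regret for invertible $B$ goes back to [2]. Square root lower bounds for arbitrary policies in systems with state appear in [3]–[6]. Conditions under which side information yields logarithmic or polylogarithmic regret are given in [7]–[9]. Liu has characterized the local boundary between the two rates in structured regulators [10], and the minimax rates on compact affine families [11]. These results take the model as given, and our Proposition 4.2 is a memoryless version of such criteria. To our knowledge, the largest dimension in which the criteria can hold throughout a model has not been determined.

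The topological method originates in Hopf's work on nonsingular bilinear maps [12]; similar obstructions occur in phase retrieval [13]. The use of cobordism for such maps is due to Astey [14] and Davis [15]. For $m\ge2n$, our Theorem 5.1 is essentially Davis's nonimmersion theorem with weaker constants, and Lemma 4.6 adapts his use of binomial coefficients. For $m<2n$, the equations to be solved are dependent and that theorem does not give the threshold. We believe that Theorem 5.1 is new in this range.

*c) Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $*$ for conjugate transpose. The relation $f\asymp g$ means $f=O(g)$ and $f=\Omega(g)$ as $T\to\infty$. Positive constants $c,C$ may change from line to line and do not depend on $T$ or on the policy. The exponent of $2$ in a nonzero rational number is $\nu_2(\cdot)$, and $\mathbb Z_2$ denotes the $2$-adic integers. In a ring, $\doteq$ is equality up to a unit factor.

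## II. Problem Formulation

As in [1], the system and the cost are

$$
y_t=Bu_t+w_t,\qquad \sum_{t=1}^T\mathbf E\|r_t-y_t\|^2+\lambda\mathbf E\|u_t\|^2,\tag{2}
$$

with $y_t,r_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We assume $\lambda>0$. The reference is known and satisfies $\|r_t\|\le\bar r$ and $\sum_{k\le t}r_kr_k^\top\succeq\mu tI$ for $t\ge t_0$, where $\mu>0$. The noise is independent and identically distributed, with mean zero and finite variance. Its density $q$ has finite Fisher information $J=4\int\nabla\sqrt q\,(\nabla\sqrt q)^\top$, the gradient being a weak one.

If $B$ is known, the optimal input is $Kr_t$, where

$$
K=K(B)=(B^\top B+\lambda I)^{-1}B^\top=B^\top(BB^\top+\lambda I)^{-1}.\tag{3}
$$

*Definition 2.1:* Let $\Theta=\{\theta\in\mathbb R^d:1\le\|\theta\|\le2\}$. A *model* is a $C^2$ map $\theta\mapsto B(\theta)\in\mathbb R^{n\times m}$, defined near $\Theta$, with injective derivative. It is *symmetric* if $B(-\theta)=-B(\theta)$, and *linear* if $B(\theta)=\sum_i\theta_iB_i$.

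"Almost every linear model" refers to Lebesgue measure on the tuples $(B_1,\dots,B_d)$. We remove a neighborhood of the origin because the zero plant, which [1] also excludes, would make every symmetric model hard.

*Definition 2.2:* The regret $R_T(\theta)$ of a policy is its cost (2) at $B(\theta)$ minus the cost of $u_t=Kr_t$. The minimax regret is $R_T^*=\inf\sup_{\theta\in\Theta}R_T(\theta)$. The infimum is over all causal randomized policies, which may know $T$, $q$ and the model.

*Example 2.3:* Let $n=m=2$ and $B(\theta)=\begin{bmatrix}\theta_1&-\theta_2\\ \theta_2&\theta_1\end{bmatrix}$. Every plant is invertible, and $R_T^*\asymp\log T$ by Proposition 4.2 below. This mechanism does not scale: a linear model of invertible $n\times n$ plants has $d\le2\log_2n+2$ [16]. Large linear models with logarithmic regret must therefore contain singular plants.

## III. Regret Decomposition

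We first express regret through input errors.

*Lemma 3.1:* For every policy,

$$
R_T=\sum_{t=1}^T\mathbf E\,(u_t-Kr_t)^\top(B^\top B+\lambda I)(u_t-Kr_t).\tag{4}
$$

The map $B\mapsto K(B)$ is Lipschitz. If $\Delta\neq0$ and $\Delta K=0$, its derivative in the direction $\Delta$ is nonzero.

*Proof:* Completing the square gives (4). The derivative is

$$
(B^\top B+\lambda I)^{-1}\Delta^\top(I-BK)-K\Delta K .
$$

The matrices $(B^\top B+\lambda I)^{-1}$, $K$ and $I-BK=\lambda(BB^\top+\lambda I)^{-1}$ are bounded uniformly in $B$, and the last one is invertible. ∎

The next lemma is a two-point bound, proved by a standard Hellinger argument (cf. [17]).

*Lemma 3.2:* Let $\mathbf E,\mathbf E'$ and $K,K'$ correspond to plants $B,B'$. If $\operatorname{tr}J\sum_{k<t}\mathbf E\|(B'-B)u_k\|^2\le1/3$, then

$$
\mathbf E\|u_t-Kr_t\|^2+\mathbf E'\|u_t-K'r_t\|^2\ge\tfrac1{16}\|(K-K')r_t\|^2 .
$$

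*Proof:* Work under $B$. Let $\ell_k=\sqrt{q(y_k-B'u_k)/q(y_k-Bu_k)}$ and $Y_k=\ell_1\cdots\ell_k$, with $Y_0=1$. Put

$$
h_k=\int\Big(\sqrt{q(y-B'u_k)}-\sqrt{q(y-Bu_k)}\Big)^2dy\le\tfrac14\operatorname{tr}J\,\|(B'-B)u_k\|^2 .
$$

Given the past and $u_k$, the variable $\ell_k-1$ has mean $-h_k/2$ and second moment at most $h_k$. Hence the conditional increment of $(Y_k-1)^2$ is at most $Y_{k-1}h_k$.

Stop when $|Y_k-1|$ first exceeds $1/2$. By Markov's inequality, this happens before time $t$ with probability at most $6\sum_{k<t}\mathbf Eh_k\le1/2$. So $Y_{t-1}^2\ge1/4$ with probability at least $1/2$. Finally,

$$
\mathbf E'\|u_t-K'r_t\|^2\ge\mathbf E\,Y_{t-1}^2\|u_t-K'r_t\|^2,
$$

and $\|u-Kr_t\|^2+\|u-K'r_t\|^2\ge\frac12\|(K-K')r_t\|^2$ for every $u$. ∎

Fix an integer $L\ge\max(2,t_0,(\bar r^2+1)/\mu)$, and call $(L^j,L^{j+1}]$ the $j$th *epoch*. The sum of $r_tr_t^\top$ over this epoch is at least $L^jI$.

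*Lemma 3.3:* Every model has $R_T^*=O(\sqrt T)$. Every linear model has $R_T^*=\Omega(\log T)$.

*Proof:* For the upper bound, apply the $m$ coordinate vectors, scaled by $T^{1/4}$, in the first $m$ steps. The estimate $\hat B=T^{-1/4}[y_1\ \cdots\ y_m]$ has mean square error $O(T^{-1/2})$. Apply $K(\hat B)r_t$ afterwards and use Lemma 3.1.

For the lower bound, consider the plants $\rho B_1$ with $\rho\in[1,2]$. Let $f,g$ be left and right singular vectors of $B_1$ for a singular value $\beta>0$. Then

$$
g^\top K(\rho B_1)=\frac{\rho\beta}{\rho^2\beta^2+\lambda}f^\top .
$$

Choose an interval $\mathcal I\subset[1,2]$ on which the derivative of this scalar factor is bounded away from zero.

We may assume $\sup_\theta R_T(\theta)\le\sqrt T$. For $\sqrt T\le t\le T$, (4) then gives $\sum_{k<t}\mathbf E\|u_k\|^2\le Ct$. So Lemma 3.2 applies to $\rho$ and $\rho+c/\sqrt t$. Integrating over the left half of $\mathcal I$ yields

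$$
\int_{\mathcal I}\mathbf E_\rho\|u_t-K(\rho B_1)r_t\|^2d\rho\ge c\,(f^\top r_t)^2/t .
$$

Each epoch contained in $[\sqrt T,T]$ contributes at least $c/L$, and there are $\Omega(\log T)$ such epochs. ∎

## IV. Information

Let $\Delta=\partial_\eta B(\theta)$ be the derivative of the model in a direction $\eta$. Under the optimal policy for $\theta$, the Fisher information in this direction is $\sum_t(\Delta Kr_t)^\top J(\Delta Kr_t)$. Since $J\succ0$ and the reference is exciting, it vanishes for all horizons exactly when $\Delta K=0$. By (3), this condition has a simple form.

*Definition 4.1:* A *hidden pair* is a pair $\theta\in\Theta$, $\eta\ne0$ with

$$
\partial_\eta B(\theta)\,B(\theta)^\top=0.\tag{5}
$$

*Proposition 4.2:*

(i) If a model has a hidden pair with $1<\|\theta\|<2$, then $R_T^*\asymp\sqrt T$.

(ii) If an affine model has no hidden pair, then $R_T^*=O(\log T)$. If it is also linear, then $R_T^*\asymp\log T$.

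*Proof:* (i) Let $B=B(\theta)$ and $B'=B(\theta+\varepsilon\eta)$, with $\varepsilon^2=c_0/\sqrt T$. By (5), $\|(B'-B)K\|\le C\varepsilon^2$. Writing $u_t=Kr_t+(u_t-Kr_t)$ and using (4), we obtain

$$
\sum_{t\le T}\mathbf E\|(B'-B)u_t\|^2\le C\big(\varepsilon^4T+\varepsilon^2R_T(\theta)\big).
$$

Suppose that $R_T(\theta)\le\sqrt T$. For small $c_0$, Lemma 3.2 applies at every $t\le T$. By Lemma 3.1, $\|K-K'\|\ge c\varepsilon$ for large $T$, so

$$
R_T(\theta)+R_T(\theta+\varepsilon\eta)\ge\tfrac1{16}\lambda\mu T\|K-K'\|^2\ge c\sqrt T .
$$

Lemma 3.3 gives the matching upper bound.

(ii) By compactness, $\|\partial_\eta B\,K(B(\theta))\|\ge c\|\eta\|$ for all $\theta\in\Theta$ and all $\eta$. Take $u_1=0$ and any $\hat\theta_0\in\Theta$. In epoch $j$, apply $K(B(\hat\theta_j))r_t$.

Given the past, the outputs of this epoch form a linear regression in $\theta$ whose Gram matrix is at least $c^2L^jI$. Least squares therefore has mean square error $O(L^{-j})$. Let $\hat\theta_{j+1}$ be a nearest point of $\Theta$ to that estimate, which at most doubles the error. By Lemma 3.1, each epoch costs $O(1)$. Lemma 3.3 gives the lower bound. ∎

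It remains to decide for which $d$ hidden pairs can be avoided.

*a) Counting Dimensions:* The logarithmic side follows from a parameter count.

*Lemma 4.3:* If $d\le\lceil\kappa/2\rceil$, almost every linear model has no hidden pair.

*Proof:* Observe that $\kappa$ is the minimum of $nm-k(m-k)$ over $0\le k\le\min(n,m)$. Since $d\le nm$, almost every tuple is linearly independent. For such a tuple, a hidden pair consists of independent vectors, because $B(\theta)B(\theta)^\top\ne0$.

Let $V$ be the row space of $B(\theta)$, and let $k=\dim V$. Then $B(\eta)$ vanishes on $V$ and $B(\theta)$ vanishes on $V^\perp$. For fixed $(\theta,\eta,V)$, these are $nm$ independent linear conditions on the tuple. The two distinct lines $\mathbb R\theta,\mathbb R\eta$ and the subspace $V$ range over a manifold of dimension $2d-2+k(m-k)$.

The tuples with a hidden pair are thus covered by smooth images of finitely many vector bundles, each of total dimension at most $dnm+2d-2-\kappa<dnm$. These images are null sets. ∎

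*Remark 4.4:* Two elementary arguments go in the other direction. If $d>n^2$, then (5) has a solution at every $\theta$. If $m\ge2$ and $d>n\lceil m/2\rceil$, a linear model contains two plants supported on disjoint sets of columns, and they give a hidden pair. For square plants, these arguments stop at about $n^2/2$.

Nor can the threshold be seen at a typical plant. For $d\le n\min(n,m)$, take $B_1$ of full rank and choose the other $B_i$ so that the matrices $B_iB_1^\top$ are independent. Some maximal minor of $\eta\mapsto B(\eta)B(\theta)^\top$ is then a nonzero polynomial in $(B_1,\dots,B_d,\theta)$. Hence almost every plant of almost every linear model has nonsingular information.

*b) An Obstruction in a Local Ring:* Real equations need not have solutions even when there are more unknowns than equations. We therefore develop an obstruction to the absence of solutions. The facts (A1)–(A4) are stated in the Appendix.

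Let $F$ be the formal group law (A4) over $\Lambda=\mathbb Z[\sigma]$. Write $\bar v=[-1](v)=-v+\cdots$ and $z(v)=v\bar v=-v^2+\cdots$.

*Lemma 4.5:* The following hold for power series over $\Lambda$.

(i) $v-_Fv'\doteq v-v'$.

(ii) $(v-_Fv')(v+_Fv')\doteq z(v)-z(v')$.

(iii) $[2](v)\doteq v-\bar v=2v-g(z(v))$ for some series $g$.

*Proof:* The series $v-_Fv'$ vanishes at $v=v'$ and has linear part $v-v'$, which gives (i).

The series $z(v)-z(v')$ vanishes at the distinct roots $v=v'$ and $v=\bar v'$. It is thus divisible by $(v-v')(v-\bar v')$, and the quadratic terms show that the quotient has constant term $-1$. With (i), this gives (ii).

The series $z^j$ and $vz^j$ have leading terms $\pm v^{2j}$ and $\pm v^{2j+1}$, so we can write $v+\bar v=g(z)+vg_1(z)$. Substituting $\bar v$ for $v$ and subtracting gives $(v-\bar v)g_1(z)=0$, whence $g_1=0$. Since $[2](v)=v-_F\bar v$, (iii) follows. ∎

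Put $\psi(v)=[2](v)/v=2-\sigma v-7v^3+O(v^4)$ and $\psi_1=(\psi(x)-\psi(y))/(x-y)$, where $x,y$ are indeterminates. Define

$$
\mathcal D=\mathbb Z_2[[\sigma,x,y]]/(\psi(x),\psi_1).
$$

This is Drinfeld's ring of level two structures [18], but we can check what we need directly. The four elements $\psi(x),\psi_1,x,y$ generate the maximal ideal of the four-dimensional regular local ring $\mathbb Z_2[[\sigma,x,y]]$. Hence $\mathcal D$ is regular local of dimension two, with maximal ideal $\mathfrak m=(x,y)$. In particular, it has unique factorization, and odd integers are units.

In $\mathcal D$ we have $[2](x)=[2](y)=0$, so $\bar x=x$ and $\bar y=y$. Moreover, $\psi(x)-x\psi_1$ equals $2+7xy(x+y)$ plus terms of degree at least four in $x,y$. Therefore

$$
2\equiv xy(x+y)\pmod{\mathfrak m^4}.\tag{6}
$$

The next lemma shows that a factor $2$, which annihilates a class in mod $2$ cohomology, costs only a bounded number of dimensions in $\mathcal D$.

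*Lemma 4.6:* Let $\nu,\alpha\ge0$ and $\gamma\ge1$ be integers, and put $\bar\tau=\nu+\log_2(\gamma+1)$. For every integer $s\ge\alpha+\gamma/2+6\bar\tau+1$,

$$
2^\nu(xy)^\alpha(x-y)^\gamma\notin(x^s,y^s)\mathcal D .
$$

*Proof:* Let $Q$ be the power of two in $(2\bar\tau,4\bar\tau]$, and let $h$ be the least multiple of $Q$ with $2h\ge\gamma$. By Legendre's formula, $\nu_2\binom{2h}h$ is the number of ones in the binary expansion of $h$, or equivalently of $h/Q\le\gamma$. So $\tau=\nu+\nu_2\binom{2h}h$ is at most $\bar\tau$.

Put $s_0=\alpha+h+2\tau+1\le s$. It suffices to show that $f=2^\nu(xy)^\alpha(x-y)^{2h}$ is not in $\mathfrak a=(x^{s_0},y^{s_0})$.

Modulo $\mathfrak a$, only the monomials $x^{\alpha+h+i}y^{\alpha+h-i}$ with $|i|\le2\tau<Q$ remain. For $0<i<Q$,

$$
\binom{2h}{h\pm i}\Big/\binom{2h}{h}=\frac h{h+i}\prod_{0<j<i}\frac{h-j}{h+j}.
$$

As $Q$ divides $h$, this ratio has valuation $\nu_2(h)-\nu_2(i)\ge1$. Hence

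$$
f\equiv2^\tau\big((xy)^{\alpha+h}+2\phi\big)\pmod{\mathfrak a}
$$

for an integer form $\phi$ of degree $2\alpha+2h$. Multiply by $y^\tau$, and use (6) and $\mathfrak m^{2s_0-1}\subset\mathfrak a$. This gives

$$
y^\tau f\equiv(xy)^{\alpha+h+\tau}y^\tau(x+y)^\tau\equiv(xy)^{s_0-1}\pmod{\mathfrak a}.
$$

Suppose that $(xy)^{s_0-1}=g_1x^{s_0}+g_2y^{s_0}$. By unique factorization, $y^{s_0}$ divides $y^{s_0-1}-g_1x$. This is impossible in $\mathcal D/(x)$, a discrete valuation ring with uniformizer $y$. ∎

We now connect $\mathcal D$ to equations. Let $\Gamma=\{\pm1\}^2\times U(1)^M$ act by scalar multiplication on

$$
\mathcal S=S^{2s-1}\times S^{2s-1}\times\{\xi\in\mathbb C^m:\|\xi\|=1\}^M .
$$

Suppose that $(\epsilon_1,\epsilon_2,\zeta)\in\Gamma$ multiplies a function $f:\mathcal S\to\mathbb C$ by $\epsilon_1^p\epsilon_2^{p'}\prod_i\zeta_i^{e_i}$, for some chosen integer exponents. We then say that $f$ has *weight*

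$$
[p](x)+_F[p'](y)+_F[e_1](v_1)+_F\cdots+_F[e_M](v_M).
$$

*Lemma 4.7:* If finitely many such continuous functions have no common zero, the product of their weights vanishes in

$$
\mathcal A=\mathcal D[v_1,\dots,v_M]/(x^s,y^s,v_1^m,\dots,v_M^m).
$$

*Proof:* Let $Z=(\mathbb{CP}^{s-1})^2\times(\mathbb{CP}^{m-1})^M$. By (A2),

$$
MU^*(Z)=MU^*(\mathrm{pt})[x,y,v_1,\dots,v_M]/(x^s,y^s,v_1^m,\dots,v_M^m),
$$

which is concentrated in even degrees. The space $\mathbb{RP}^{2s-1}$ is the circle bundle of the square of the hyperplane bundle on $\mathbb{CP}^{s-1}$. Hence there are circle bundles $Z_1\to Z$ and $\mathcal S/\Gamma\to Z_1$ with Euler classes $[2](x)$ and $[2](y)$.

The first Gysin sequence shows that the even part of $MU^*(Z_1)$ is $MU^*(Z)/([2](x))$. The second then shows that the kernel of $MU^*(Z)\to MU^*(\mathcal S/\Gamma)$ is the ideal $([2](x),[2](y))$.

Each function is a section of a line bundle pulled back from $Z$. By (A3), the Euler class of that bundle is the weight, computed with the group law of $MU$. The direct sum of these bundles has a nowhere vanishing section over $\mathcal S/\Gamma$, so the product of the weights lies in the kernel. Now apply the homomorphism $MU^*(\mathrm{pt})\to\Lambda$ of (A3) that induces $F$, and map to $\mathcal A$. ∎

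*c) A Determinant:* The product of weights that we shall need is governed by the following polynomial. For $N\ge k\ge1$ and $M=2k$, let

$$
\Phi=\prod_{1\le i<j\le M}(z_j-z_i)\prod_{i\le k}(a-z_i)^N\prod_{i>k}(b-z_i)^N .\tag{7}
$$

*Lemma 4.8:* The coefficient of $\prod_{i=1}^k(z_iz_{k+i})^{M-i}$ in $\Phi$ is

$$
\pm c_{N,k}\,(ab)^{k(N-k)}(a-b)^{k^2},\qquad c_{N,k}=\prod_{0\le i,j<k}\frac{N+i-j}{k+i-j}.
$$

The number $c_{N,k}$ is a positive integer, and $\nu_2(c_{N,k})\le4N$.

*Proof:* Write the first product in (7) as a Vandermonde determinant and extract coefficients row by row. Up to sign, the result is the determinant of the first $M$ Taylor coefficients of the polynomials $z^i(a-z)^N$ and $z^i(b-z)^N$, $0\le i<k$. This is their Wronskian at $0$, divided by $\prod_{j<M}j!$.

In both groups, replace $z^i$ by $(a-z)^i(b-z)^{k-1-i}$. Each change of basis is the $(k-1)$st symmetric power of a $2\times2$ matrix of determinant $\pm(a-b)$. Together they multiply the Wronskian by $\pm(a-b)^{k(k-1)}$.

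The new polynomials are $(b-z)^{N+k-1}\varphi^e$, where $\varphi=(a-z)/(b-z)$ and $e\in\{0,\dots,k-1\}\cup\{N,\dots,N+k-1\}$. Their Wronskian is

$$
\pm(b-z)^{M(N+k-1)}(\varphi')^{k(2k-1)}\varphi^{k(N-k)}\prod_{e<e'}(e'-e).
$$

Substituting $\varphi(0)=a/b$ and $\varphi'(0)=(a-b)/b^2$ gives the stated powers. The last product equals $\prod_{j<M}j!$ when $N=k$, so the constant is $c_{N,k}$. It is an integer because $\Phi$ has integer coefficients.

For the valuation, fix $2^l$ and count the pairs $(i,j)$ with $i-j$ in a given residue class modulo $2^l$. Complete periods of $i$ or $j$ contribute equally to all classes. What remains is a square of side less than $2^l$, which contributes less than $2^l$ to any class. Every factor in $c_{N,k}$ is below $2N$, so $\nu_2(c_{N,k})\le\sum_{2\le2^l<2N}2^l\le4N$. ∎

## V. Fundamental Limitations

We can now prove that hidden pairs exist. When $m<2n$, the $n^2$ equations (5) are dependent. We replace them by equations for an unknown orthogonal basis of the input space that separates the two row spaces.

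*Theorem 5.1:* Let $B,\Delta:S^{d-1}\times S^{d-1}\to\mathbb R^{n\times m}$ be continuous. Suppose that $B$ is odd in the first argument and even in the second, and that $\Delta$ is even in the first and odd in the second. If $d\ge\kappa/2+\omega$, then $\Delta B^\top=0$ at some point.

*Proof:* Suppose not. In each case we choose $s$ with $2s\le d$ and restrict both arguments to $S^{2s-1}$.

*Case $m\ge2n$.* Group the entries of $\Delta B^\top$ into $\gamma=\lceil n^2/2\rceil$ complex functions, each of weight $x-_Fy$. Lemma 4.7 with $M=0$ and Lemma 4.5(i) give $(x-y)^\gamma\in(x^s,y^s)\mathcal D$. This contradicts Lemma 4.6 for $s=\lceil\gamma/2+6\log_2(\gamma+1)+1\rceil$. Since $\gamma+1\le(n+1)^2/2$, we have $2s\le n^2/2+24\log_2(n+1)\le d$.

*Case $m<2n$.* Put $N=\lceil n/2\rceil$, $k=\lceil m/4\rceil\le N$ and $M=2k$, and let

$$
s=2kN-k^2+48N+1 .
$$

We have $8kN-4k^2\le(n+1)(m+3)-m^2/4\le\kappa+5n+3$. Hence $2s\le\kappa/2+52(n+1)\le d$. Pad $B$ and $\Delta$ with zeros to size $2N\times4k$, and introduce unit vectors $\xi_1,\dots,\xi_M\in\mathbb C^{4k}$.

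Write $z_i=z(v_i)$, $a=z(x)$ and $b=z(y)$. Consider the functions in the table. In its last two rows, we conjugate $N$ of the $2N$ entries. The last column follows from Lemma 4.5.

| Functions | Product of weights | Up to a unit |
|---|---|---|
| $\xi_i^\top\xi_i$ | $[2](v_i)$ | $2v_i-g(z_i)$ |
| $\xi_i^\top\xi_j$ and $\xi_i^*\xi_j$, $i<j$ | $(v_j+_Fv_i)(v_j-_Fv_i)$ | $z_j-z_i$ |
| entries of $B\xi_i$, $i\le k$ | $(x+_Fv_i)^N(x-_Fv_i)^N$ | $(a-z_i)^N$ |
| entries of $\Delta\xi_i$, $i>k$ | $(y+_Fv_i)^N(y-_Fv_i)^N$ | $(b-z_i)^N$ |

At a common zero, the real and imaginary parts of the $\xi_i$ would form an orthogonal basis of $\mathbb R^{4k}$. The matrix $B$ would vanish on one half of this basis and $\Delta$ on the other, so that $\Delta B^\top=0$. There is thus no common zero, and Lemma 4.7 gives

$$
\Phi\cdot\prod_{i=1}^M\big(2v_i-g(z_i)\big)=0\quad\text{in }\mathcal A .\tag{8}
$$

In $\mathcal A$ we have $v_i^{2M}=0$, and so $z_i^M=0$. Comparing leading terms shows that $\mathcal A$ is free over $\mathcal D/(x^s,y^s)$, with basis $\prod_iv_i^{\delta_i}z_i^{j_i}$ for $\delta_i\in\{0,1\}$ and $0\le j_i<M$. Take the coefficient of $v_1\cdots v_M\prod_{i\le k}(z_iz_{k+i})^{M-i}$ in (8). By Lemma 4.8,

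$$
2^Mc_{N,k}(ab)^{k(N-k)}(a-b)^{k^2}\in(x^s,y^s)\mathcal D .
$$

Since $\bar x=x$ and $\bar y=y$, we have $a=x^2$ and $b=y^2$, and Lemma 4.5 gives $a-b\doteq(x-y)^2$. Therefore

$$
2^\nu(xy)^{2k(N-k)}(x-y)^{2k^2}\in(x^s,y^s)\mathcal D,\qquad\nu\le2k+4N\le6N .
$$

Here $\bar\tau=\nu+\log_2(2k^2+1)\le8N$ and $\alpha+\gamma/2=2kN-k^2$. This contradicts Lemma 4.6. ∎

Our main result follows.

*Theorem 5.2:* Under the assumptions of Section II, with $\kappa$ and $\omega$ as in (1):

(i) If $d\le\lceil\kappa/2\rceil$, almost every linear model has $R_T^*\asymp\log T$.

(ii) If $d\ge\kappa/2+\omega$, every symmetric model has $R_T^*\asymp\sqrt T$.

In particular, the largest dimension of a symmetric model with $R_T^*=o(\sqrt T)$ is $\kappa/2+O(n)$. It is $3n^2/8+O(n)$ for $m=n$, and $n^2/2+O(\log n)$ for $m\ge2n$.

*Remark 5.3:* For linear models with orthonormal $B_i$, the lower bound in (ii) has a constant that does not depend on the model. For $\|\eta\|=1$, the proof of Proposition 4.2 has $(B'-B)K=0$. Projecting onto the row space of $B(\eta)$ gives $\|K-K'\|\ge\varepsilon/(4+\lambda)$. Taking $\varepsilon^2=\lambda/(3\operatorname{tr}J\sup_\theta R_T(\theta))$ yields, for large $T$,

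$$
R_T^*\ge\frac{\lambda}{10(4+\lambda)}\sqrt{\frac{\mu T}{\operatorname{tr}J}} .
$$

*Proof of Theorem 5.2:* Part (i) follows from Lemma 4.3 and Proposition 4.2(ii). For (ii), the derivative of an odd map is even. So Theorem 5.1 applies to $B(3\theta/2)$ and $(\partial_\eta B)(3\theta/2)$, as functions of unit vectors $\theta$ and $\eta$. It gives a hidden pair in the interior of $\Theta$, and Proposition 4.2(i) applies. ∎

Complex gains arise when a plant is operated at a single frequency, and for them the window $\omega$ can be closed. Let $B(\theta)=\sum_i\theta_iB_i$, with $\theta\in\mathbb C^d$ and linearly independent $B_i\in\mathbb C^{n\times m}$. Separating real and imaginary parts gives a real linear model, on which we impose the assumptions of Section II.

*Theorem 5.4:* Let $m$ be even or $m\ge2n$, and let $\kappa$ be as in (1). If $d\le\lceil\kappa/2\rceil$, almost every complex-linear model has $R_T^*\asymp\log T$. Otherwise, every such model has $R_T^*\asymp\sqrt T$.

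*Proof:* Condition (5) now reads $B(\eta)B(\theta)^*=0$. The proof of Lemma 4.3 applies with all real dimensions doubled, which gives the first claim.

Suppose that there is no hidden pair, and use Euler classes in integral cohomology. If $m\ge2n$, the entries of $B(\eta)B(\theta)^*$ have no common zero on $(\mathbb{CP}^{d-1})^2$. Hence $(b-a)^{n^2}\in(a^d,b^d)$ in $\mathbb Z[a,b]$.

If $m=2k<2n$, take unit vectors $\xi_1,\dots,\xi_m\in\mathbb C^m$. Use the functions $\xi_i^*\xi_j$ for $i<j$, $B(\theta)\xi_i$ for $i\le k$, and $B(\eta)\xi_i$ for $i>k$. They have no common zero on $(\mathbb{CP}^{d-1})^2\times(\mathbb{CP}^{m-1})^m$. Their Euler class is $\pm\Phi$ with $N=n$, where $a,b,-z_i$ are the hyperplane classes. Lemma 4.8 gives $(ab)^{k(n-k)}(a-b)^{k^2}\in(a^d,b^d)$.

In both cases the polynomial contains the monomial $a^{\lceil\kappa/2\rceil}b^{\lfloor\kappa/2\rfloor}$, so $d\le\lceil\kappa/2\rceil$. For larger $d$ there is thus a hidden pair. Rescale it to $\|\theta\|=3/2$ and apply Proposition 4.2(i). ∎

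*Example 5.5:* The constants in $\omega$ are crude, but the phenomenon already occurs for real plants of moderate size. Let $n=11$ and $m\ge22$. The rank count allows $121$ parameters, and Theorem 5.2(i) attains $61$. By Hopf's theorem [12], a continuous map $S^{d-1}\times S^{d-1}\to\mathbb R^{p}\setminus\{0\}$ that is odd in each argument forces $(a+b)^p\in(a^d,b^d)$ modulo $2$. As $\binom{121}{64}$ is odd, every symmetric model with $d\ge65$ has $R_T^*\asymp\sqrt T$.

*Example 5.6:* A known offset can remove the obstruction. Let $n\ge2$, $d=n^2-1$ and $m=nd$, and let $C_1,\dots,C_d$ be a basis of the traceless $n\times n$ matrices. For $B(\theta)=[\theta_1I+C_1\ \cdots\ \theta_dI+C_d]$,

$$
\partial_\eta B(\theta)B(\theta)^\top=(\eta^\top\theta)I+\sum_i\eta_iC_i^\top .
$$

This is nonzero for $\eta\ne0$, so $R_T^*=O(\log T)$ by Proposition 4.2(ii).

## VI. Discussion

For symmetric models, the degeneracy identified in [1] becomes unavoidable well before a rank count detects it. Theorem 5.2 shows, to leading order, how far the count can be improved. The conclusion concerns the worst plant in the model. By Remark 4.4, the hard plants may form a null set, so testing Fisher information at randomly drawn plants would not find a singular one. On the logarithmic side, the models are generic rather than explicit, and the constant in front of $\log T$ depends on the model.

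*Directions for Future Work:* We do not know whether the window for $m<2n$ can be reduced to $O(\log n)$ for square plants. The case $\lambda=0$ and references that excite only a subspace are not covered. It would also be natural to add a state. With a known invertible state matrix $A$, input weight $\lambda I$ and Riccati solution $P\succ0$, the optimal feedback gain is $-B^\top(\lambda I+PBB^\top)^{-1}PA$. Its range is that of $B^\top$, so singular information is again described by (5), and Lemma 4.3 and Theorem 5.1 apply unchanged. We have not carried out the regret analysis in that setting.

## Appendix

A formal group law over a commutative ring is a power series $v+_Fv'=v+v'+\cdots$ that is commutative and associative, with neutral element $0$. The $j$-fold sum of $v$ is written $[j](v)$ for $j\in\mathbb Z$, and $v-_Fv'$ means $v+_F[-1](v')$. We use the following standard facts; see [19] for the first three.

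(A1) Complex cobordism $MU^*$ is a multiplicative cohomology theory, and $MU^*(\mathrm{pt})$ is concentrated in even degrees. Complex vector bundles have Euler classes. These are natural, multiply under direct sums, and vanish if the bundle has a nowhere vanishing section. If $Z'\to Z$ is the circle bundle of a line bundle with Euler class $e$, the Gysin sequence

$$
MU^{i-2}(Z)\xrightarrow{\ e\ }MU^i(Z)\to MU^i(Z')\to MU^{i-1}(Z)
$$

is exact.

(A2) The ring $MU^*(\prod_i\mathbb{CP}^{s_i-1})$ equals $MU^*(\mathrm{pt})[v_1,v_2,\dots]/(v_1^{s_1},v_2^{s_2},\dots)$, where the $v_i$ are the Euler classes of the hyperplane bundles.

(A3) The Euler class of a tensor product of line bundles is the sum of their Euler classes under a formal group law over $MU^*(\mathrm{pt})$. By Quillen's theorem [20], every formal group law over a commutative ring is the image of this one under a ring homomorphism.

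(A4) The formal group law of the curve $Y^2+\sigma XY+Y=X^3$ is defined over $\mathbb Z[\sigma]$ and satisfies $[2](v)=2v-\sigma v^2-7v^4+O(v^5)$; see [21, Ch. IV.1].

Integral cohomology has the analogues of (A1) and (A2), and there Euler classes of line bundles add under tensor products.
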